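# Optimality of Band Restricted Thresholding: The Exact Trade-Off between Accuracy, Jumps, and Dimension

Claude

*Autonomous unpublished manuscript*

Rank reduction is the basic step of low-rank matrix recovery. The truncated singular value decomposition is the most accurate way to perform it, but it jumps when singular values cross. Band restricted thresholding has smaller jumps and a larger error. In this paper, we determine the exact trade-off among all rank reduction methods. For continuous families of complex matrices with $p$ parameters, the best guaranteed ratio of rank-$r$ approximation with jumps of relative size at most $\theta$ is
$$\sqrt{1+\big(\sqrt{m-1}-\theta\sqrt m\big)_+^2},\qquad m=\min\{r+1,\lfloor\sqrt{p+1}\rfloor\}.$$
We also treat real matrices and larger output rank. It follows that the standard band restricted operators are all Pareto optimal, and that continuity costs a factor of order at most $p^{1/4}$ however large the rank is. Nearly matching bounds are obtained for noisy recovery under restricted isometry.

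## 1. Introduction

Low-rank matrix recovery seeks a matrix $\overline X$ of rank $r$ from data $b=\mathscr A(\overline X)+e$, usually through the model
$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\|\mathscr A(X)-b\|_2\le\eta. \tag{1}$$
Thresholding algorithms alternate a gradient step with a rank reduction. In the fast band restricted thresholding (FBRT) algorithm of Zhao, Peng, Sun, and Cui [1], the gradient step is projected onto a tangent space, following [2]. The resulting matrix $W$ then passes through a band restricted thresholding (BRT) operator $\mathscr H$. This operator keeps $r$ singular values and lowers each by at most $c\,\sigma_{r+1}(W)$, where $c\in[0,1]$ is the band parameter. The guarantees in [1], like those for sparse vectors in [3], rest on the estimate
$$\|\mathscr H(W)-\overline X\|_F\le\sqrt{4+2c^2r}\,\|W-\overline X\|_F. \tag{2}$$

In (2), the band parameter appears only as a cost. However, it also buys stability: hard thresholding ($c=0$) jumps where $\sigma_r=\sigma_{r+1}>0$, whereas soft thresholding ($c=1$) is continuous. This raises the following questions:

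(I) Can another map, not necessarily one acting on singular values, have equally small jumps and better accuracy?

(II) Is the price lower if, as in an FBRT step, only matrices in a tangent space are processed?

(III) If the data depend on a few parameters, such as time or frequency, must the price still grow with the rank?

Three lines of earlier work are relevant. Liu and Barber [4] optimized a different criterion, relative concavity, over all thresholding operators and showed that continuous operators perform poorly for it. They did not constrain the size of jumps or the dimension of the input. Balan and Zou [5] used soft thresholding to construct a Lipschitz retraction onto positive semidefinite matrices of rank at most one; see [8] for the general theory of continuous near-best approximation. For parameter-dependent matrices, Franco [6] obtained measurable best approximations in general and continuous ones under a singular value gap, while Kressner and Lam [7] proved mean-square bounds for sketching. These results do not determine the pointwise price of continuity when the gap closes.

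In this paper, we answer (I)–(III) with a single formula. All three answers are negative. The special case of continuous maps on all matrices, where the ratio is $\sqrt{r+1}$, is a short consequence of the no-retraction theorem. Our contribution is the exact dependence on the jump size and on the dimension, which to our knowledge is new. We use two classical ideas: the codimension count of von Neumann and Wigner [9], and the averaging of a discontinuous map before applying a fixed point theorem, in the spirit of Klee [10].

Section 2 fixes the notation, and Section 3 describes the construction. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. Notations

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\mathbb F$, and let $1\le r\le k<\min\{n_1,n_2\}$. We write $\mathscr M_k$ for the matrices in $\mathbb F^{n_1\times n_2}$ of rank at most $k$. The distance from $W$ to $\mathscr M_k$ is the 1-Lipschitz function
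$$E_k(W)=\Big(\sum_{i>k}\sigma_i(W)^2\Big)^{1/2}.$$
After unitary changes of bases, every tangent space of the rank-$k$ manifold has the form
$$S=\{Z:Z_{ij}=0\text{ whenever }i>k\text{ and }j>k\}. \tag{3}$$
The restricted isometry constant $\delta_s$ is the least $\delta$ such that $\big|\|\mathscr A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ on $\mathscr M_s$.

Throughout, $T$ is a nonempty compact metric space of covering dimension $p\in\{0,1,\dots,\infty\}$. The main example is $[0,1]^p$.

**Definition 1.** The *jump* of a matrix-valued map $X$ at a point $t$ of a metric space is
$$J_X(t)=\lim_{s\downarrow0}\ \inf_Y\ \sup_{t'\in B(t,s)}\|X(t')-Y\|_F,$$
where $Y$ ranges over all matrices.

Thus $J_X(t)=0$ exactly when $X$ is continuous at $t$. For a step between two values, the jump is half their distance.

The real dimension of the space of traceless Hermitian $j\times j$ matrices over $\mathbb F$ is
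$$q(j)=j-1+\beta j(j-1)/2.$$
For $\theta\ge0$, we set
$$m=\max\{1\le j\le k+1:q(j)\le p\},\qquad \gamma_m(\theta)=1+\big(\sqrt{m-1}-\theta\sqrt m\big)_+^2. \tag{4}$$
Note that $1\le\gamma_m(\theta)\le m$.

### 2.2. Some Useful Results

We use two theorems of dimension theory [11] and Kirszbraun's theorem [12].

(D1) If $p<\infty$, every open cover of an open subset of $T$ has a subordinate countable, locally finite partition of unity in which at most $p+1$ functions are nonzero at any point.

(D2) If $p\ge q\ge1$, some continuous map from a closed subset of $T$ to the sphere $\mathbb S^{q-1}$ has no continuous extension $T\to\mathbb S^{q-1}$.

(K) A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant.

## 3. Band Restricted Thresholding along a Family

**Definition 2** (see [1, 3]). A *BRT function* with band parameter $c$ is a nondecreasing function $h_\tau$ that vanishes on $[0,\tau]$ and satisfies $u-c\tau\le h_\tau(u)\le u$ for $u>\tau$.

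We call it *tight* if $(\tau,u)\mapsto h_\tau(u)$ is continuous on $u>\tau>0$ and extends continuously to $u=\tau$ with value $(1-c)\tau$. The usual functions are tight, with the parameters in Table 1.

*Table 1: Least band parameters (compare [1, 3]).*

| Function | Hard | Half | $2/3$ | Soft, SCAD, firm, Atan |
|---|---|---|---|---|
| $c$ | $0$ | $1/3$ | $1/2$ | $1$ |

Given any singular value decomposition (SVD) $W=\sum_i\sigma_iu_iv_i^*$, we put
$$\mathscr H(W)=\sum_{i\le k}h_\tau(\sigma_i)u_iv_i^*,\qquad\tau=\sigma_{k+1}. \tag{5}$$
A retained singular value equal to $\tau$ is sent to the right limit $h_\tau(\tau+)$, so that $c=0$ gives a truncated SVD even at ties. If $\tau=0$, then $\mathscr H(W)=W$.

Along a family with few parameters, a small perturbation removes all ties of high multiplicity. Only a few singular values then need to be shrunk. This leads to Algorithm 1.

> **Algorithm 1: Band restricted thresholding along a family.**
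>
> **Input:** a continuous $W:T\to\mathbb F^{n_1\times n_2}$, a rank $k$, $\theta\ge0$, and $\varepsilon\in(0,1)$.
>
> **Initialization:** let $\Omega=\{t:E_k(W(t))>0\}$. Put $c=1$ if $m=1$, and otherwise put $c=\big(1-\frac{\theta}{1+\varepsilon}\sqrt{\frac m{m-1}}\big)_+$.
>
> (1) If $m=k+1$, take $\widetilde W=W$ and $h_\tau(u)=u-c\tau$ for $u>\tau$.
>
> (2) If $m\le k$, use the random perturbation of Lemma A.2 to obtain a continuous $\widetilde W$ on $\Omega$ with $\|\widetilde W-W\|_F\le\varepsilon E_k(W)$ and $\nu:=\sigma_{k+1-m}(\widetilde W)>\tau:=\sigma_{k+1}(\widetilde W)$. For $u>\tau$, take
> $$h_\tau(u)=u-c\tau\Big(\frac{\nu-u}{\nu-\tau}\Big)_+.$$
>
> **Output:** $X=\mathscr H(\widetilde W)$ on $\Omega$, and $X=W$ elsewhere.

*Remark 1.* For $c=1$, step (2) is firm thresholding, with its upper knot placed at a singular value instead of at a fixed multiple of $\tau$.

## 4. Analysis of the Trade-Off

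We first treat approximation and then noisy recovery. Given a continuous $W:T\to\mathbb F^{n_1\times n_2}$, we call a map $X:T\to\mathscr M_k$ an *$(\alpha,\theta)$-approximation* if, for every $t$,
$$\|W(t)-X(t)\|_F\le\alpha E_r(W(t)),\qquad J_X(t)\le\theta E_k(W(t)). \tag{6}$$
The map $X$ is otherwise arbitrary and may depend on the whole family.

**Theorem 1.** *Let $m$ and $\gamma_m$ be given by (4), and let*
$$\alpha_*^2=\max\Big\{1,\ \frac{\gamma_m(\theta)}{k-r+1}\Big\}. \tag{7}$$

*(i) If $\alpha>\alpha_*$, every continuous family on $T$ has an $(\alpha,\theta)$-approximation. Algorithm 1 produces one when $\varepsilon$ is small enough.*

*(ii) If $1\le\alpha<\alpha_*$, some continuous family on $T$ has no $(\alpha,\theta)$-approximation. This family can be chosen inside any prescribed tangent space of the rank-$k$ manifold.*

In particular, the optimal constant depends on $T$ only through its dimension. Taking $p$ large answers questions (I) and (II).

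**Corollary 1.** *Let $k=r$. Every tight BRT operator with band parameter $c$ satisfies*
$$J_{\mathscr H}(W)\le(1-c)\sqrt{\frac r{r+1}}\,E_r(W),\qquad \|W-\mathscr H(W)\|_F\le\sqrt{1+c^2r}\,E_r(W). \tag{8}$$
*No map into $\mathscr M_r$ that satisfies the first inequality can satisfy the second with a smaller constant, even if it is defined only on one tangent space.*

Hence the band parameter traces the entire Pareto frontier between accuracy and jumps. Taking $\theta=0$ answers question (III).

**Corollary 2.** *For $p<\infty$, let $m_p=\lfloor\sqrt{p+1}\rfloor$ over $\mathbb C$ and $m_p=\lfloor(\sqrt{8p+9}-1)/2\rfloor$ over $\mathbb R$.*

*(i) The infimum of the ratios that continuous rank-$r$ approximation can guarantee for all continuous families on $T$ is $\sqrt{\min\{r+1,m_p\}}$.*

*(ii) Continuous approximations in $\mathscr M_k$ with error at most $(1+\varepsilon)E_r(W(t))$ exist for all such families and all $\varepsilon>0$ if and only if $k\ge r+m_p-1$.*

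*Remark 2.* The number of extra ranks in (ii) is independent of $r$, of $\varepsilon$, and of the matrix size. For $\theta=0$ and $p=\infty$, formula (7) becomes $(k+1)/(k-r+1)$, a factor familiar as an upper bound for the related shrinkage in Frequent Directions [13].

In the noisy case, let $k=r$, let $\mathscr A:\mathbb F^{n_1\times n_2}\to\mathbb F^d$ be linear, and put $\eta(b)=\inf_{M\in\mathscr M_r}\|b-\mathscr A(M)\|_2$. Let $C_*$ be the infimum of the constants $C$ for which every continuous $b:T\to\mathbb F^d$ admits a map $X:T\to\mathscr M_r$ with
$$J_X(t)\le\theta\,\eta(b(t)),\qquad \|X(t)-\overline X\|_F\le C\|b(t)-\mathscr A(\overline X)\|_2 \tag{9}$$
for all $t\in T$ and $\overline X\in\mathscr M_r$. Thus $C_*$ is the optimal noise amplification under the given limit on jumps.

**Theorem 2.** *If $\delta=\delta_{2r}<1$ and $\alpha_\pm=\gamma_m(\theta\sqrt{1\pm\delta})^{1/2}$, then*
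$$\frac{\alpha_+}{\sqrt{1+\delta}}\ \le\ C_*\ \le\ \frac{\alpha_-+1/\alpha_-}{\sqrt{1-\delta}}. \tag{10}$$

*Remark 3.* The lower bound holds for every such $\mathscr A$. Lemma A.1(c) also lowers the constant in (2), for every BRT operator, to
$$L=\tfrac12\big(\sqrt{1+c^2r}+\sqrt{5+c^2r}\big). \tag{11}$$
At $c=0$, this is the golden ratio known for hard thresholding of vectors [3, 14]. By Theorem 2 with $\mathscr A$ the identity and $p$ large, no map with the jump bound in (8) has a constant below $\sqrt{1+c^2r}$ in (2).

## 5. Demonstration

The values in this section come from the formulas above; no simulation is involved.

### 5.1. Comparison of Thresholding Operators

Table 2 evaluates the bounds at $r=50$, a rank used in the experiments of [1].

*Table 2: Constants for $r=50$.*

| Operator | Jump bound | Optimal ratio | Constant (11) | Constant (2) |
|---|---|---|---|---|
| Hard | 0.990 | 1 | 1.62 | 2 |
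| Half | 0.660 | 2.56 | 2.90 | 3.89 |
| $2/3$ | 0.495 | 3.67 | 3.93 | 5.39 |
| Soft, firm | 0 | 7.14 | 7.28 | 10.20 |

### 5.2. Dependence on the Number of Parameters

Table 3 shows that, for a three-parameter family, the price of continuity falls from $7.14$ to $\sqrt2$.

*Table 3: Price of continuity for $r\ge4$.*

| Optimal ratio | $1$ | $\sqrt2$ | $\sqrt3$ | $2$ | $\sqrt5$ |
|---|---|---|---|---|---|
| $p$ over $\mathbb R$ | 0–1 | 2–4 | 5–8 | 9–13 | 14–19 |
| $p$ over $\mathbb C$ | 0–2 | 3–7 | 8–14 | 15–23 | 24–34 |

The first step is visible in the family
$$W(s,t)=\begin{pmatrix}1+s&t\\t&1-s\end{pmatrix},\qquad\rho=\sqrt{s^2+t^2}\le1,$$
for which $E_1(W)=1-\rho$. Every continuous real rank-one approximation has ratio at least $\sqrt2$, by Lemma A.4, in which Brouwer's theorem allows $P=W$. Over $\mathbb C$, add $\varepsilon(1-\rho)\left(\begin{smallmatrix}0&-i\\i&0\end{smallmatrix}\right)$ with $0<\varepsilon<1$. The singular values become $1\pm\sqrt{\rho^2+\varepsilon^2(1-\rho)^2}$ and never meet. The truncated SVD is then continuous and has ratio at most $1+\sqrt2\,\varepsilon$.

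## 6. Conclusions

The loss caused by the band parameter is exactly the price of the smaller jumps it provides, and restricting the input to a tangent space does not reduce it. Along a family, the price is governed by the largest singular value multiplicity that the parameters can force.

These results concern rank reduction and its limits, and they do not assert convergence of the FBRT iteration. The upper bound in Theorem 2 is an existence statement. Moreover, for $\theta=0$, Algorithm 1 gives no explicit modulus of continuity. We leave open whether its ratio can be approached with a Lipschitz constant independent of the rank and the matrix size.

## Appendix

### Proof of Theorems 1 and 2

The first two lemmas give the upper bounds, and the next three give the lower bounds.

**Lemma A.1.** *Let $W$ be continuous on a metric space, with $\tau(t)=\sigma_{k+1}(W(t))>0$. Let $h(t,u)$ be continuous on $\{u\ge\tau(t)\}$, with $u-c\tau\le h(t,u)\le u$ and $h(t,\tau)=(1-c)\tau$. Using any SVD of $W(t)$, put $X(t)=\sum_{i\le k}h(t,\sigma_i)u_iv_i^*$. Suppose that $1\le m\le k+1$ and that $h(t,\sigma_i)=\sigma_i>\tau$ for all $i\le k+1-m$. With $\gamma=1+c^2(m-1)$, we have*

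*(a) $J_X\le(1-c)\sqrt{(m-1)/m}\,E_k(W)$;*

*(b) $\|W-X\|_F^2\le\max\{1,\gamma/(k-r+1)\}E_r(W)^2$ for every $r\le k$;*

*(c) $\|X-M\|_F\le L\|W-M\|_F$ for all $M\in\mathscr M_k$, where $L=\frac12(\sqrt\gamma+\sqrt{\gamma+4})$.*

*Parts (b) and (c) need neither continuity nor the condition on $h(t,\tau)$.*

*Proof.* (a) Fix $t$. Suppose that $a$ of the first $k$ singular values and $l\ge1$ of the others equal $\tau$. Then $a\le m-1$ and $E_k(W)\ge\sqrt l\,\tau$. Let the columns of $U,V$ be $a+l$ fixed singular pairs for $\tau$.

If $t_n\to t$, the chosen SVDs of $W(t_n)$ converge along a subsequence to an SVD of $W(t)$. Two systems of singular pairs for the same positive singular value differ by a common unitary factor. Hence every cluster point of $X(t_n)$ has the form
$$X_>+(1-c)\tau\,U\Pi V^*,$$
where $\Pi$ is an orthogonal projector of rank $a$ on $\mathbb F^{a+l}$. Here $X_>$ is the contribution of the singular values above $\tau$, and it does not depend on the SVD. Since $X$ is locally bounded and $\|\Pi-\frac a{a+l}I\|_F^2=\frac{al}{a+l}$, we obtain
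$$J_X(t)\le(1-c)\tau\sqrt{\frac{al}{a+l}}\le(1-c)\sqrt{\frac a{a+1}}\,E_k(W).$$

(b) At most $m-1$ retained singular values change, each by at most $c\tau$. Therefore,
$$\|W-X\|_F^2\le\gamma\tau^2+E_{k+1}(W)^2,\qquad E_r(W)^2\ge(k-r+1)\tau^2+E_{k+1}(W)^2.$$

(c) Put $\lambda=L^2$, so that $\lambda-1=L\sqrt\gamma$. Expanding both sides verifies
$$(\lambda-1)\big(\lambda\|W-M\|_F^2-\|X-M\|_F^2\big)=\|\lambda W-X-(\lambda-1)M\|_F^2-\lambda\|W-X\|_F^2.$$
In the singular bases of $W$, the matrix $\lambda W-X$ is diagonal with entries at least $(\lambda-1)\sigma_i$. Thus the first term on the right is at least $(\lambda-1)^2E_k(W)^2=\lambda\gamma E_k(W)^2$. By (b) with $r=k$, the right side is nonnegative. □

**Lemma A.2.** *Let $m\le k$ in (4), let $0<\varepsilon<1$, and let $W$ be continuous on $T$. On $\Omega=\{E_k(W)>0\}$, there is a continuous $\widetilde W$ with*
$$\|\widetilde W-W\|_F\le\varepsilon E_k(W),\qquad\sigma_{k+1-m}(\widetilde W)>\sigma_{k+1}(\widetilde W)>0.$$

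*Proof.* Put $\mu=m+1$ and $D=\beta n_1n_2$. By (4), $p<q(\mu)$. Let $\mathscr B$ be the set of matrices having a positive singular value of multiplicity at least $\mu$. Each such matrix equals $sQ+R$, where $s>0$, $Q$ is a partial isometry of rank $\mu$, $Q^*R=0$, and $RQ^*=0$.

The rank-$\mu$ matrices have dimension $\beta\mu(n_1+n_2-\mu)$. By polar decomposition, the partial isometries of rank $\mu$ have $q(\mu)+1$ fewer dimensions. Thus the triples $(s,Q,R)$ form a smooth manifold of dimension
$$1+\big[\beta\mu(n_1+n_2-\mu)-q(\mu)-1\big]+\beta(n_1-\mu)(n_2-\mu)=D-q(\mu).$$

Let $j\le p$. A tuple $(G_0,\dots,G_j)$ whose convex hull meets $\mathscr B$ is determined smoothly by such a triple, $j$ barycentric coordinates, and the $j$ differences $G_i-G_0$. This gives $D-q(\mu)+j+jD<(j+1)D$ parameters. Hence these tuples form a Lebesgue null set.

Write $E(t)=E_k(W(t))$, and cover $\Omega$ by the sets
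$$O_t=\{t'\in\Omega:\|W(t')-W(t)\|_F<\varepsilon E(t)/4\}.$$
Take a partition of unity $(\varphi_i)$ from (D1), with $\varphi_i$ vanishing outside $O_{t_i}$. Choose matrices $G_i$ independently and uniformly in the balls of radius $\varepsilon E(t_i)/4$ about $W(t_i)$, and set $\widetilde W=\sum_i\varphi_iG_i$.

If $\varphi_i(t)>0$, then $E(t)\ge E(t_i)/2$, so
$$\|G_i-W(t)\|_F\le\varepsilon E(t_i)/2\le\varepsilon E(t).$$
This proves the norm bound and gives $E_k(\widetilde W)\ge(1-\varepsilon)E>0$. The image of $\widetilde W$ lies in countably many convex hulls of at most $p+1$ of the $G_i$. Almost surely, all of them miss $\mathscr B$, which gives the strict gap. □

For the next three lemmas, let $m\ge2$ and
$$\mathscr D=\{P\in\mathbb F^{m\times m}:P=P^*\succeq0,\ \operatorname{tr}P=m\}.$$
This is a compact convex set of dimension $q(m)$. Its elements satisfy $\sqrt m\le\|P\|_F\le m$ and $\lambda_{\min}(P)\le1$. We write $\operatorname{Her}Y=(Y+Y^*)/2$.

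**Lemma A.3.** *Let $Z$ be a random singular $m\times m$ matrix taking finitely many values, with mean $Y$ and variance $v=\mathbb E\|Z-Y\|_F^2\le\theta^2$. Let $P$ minimize $\langle\operatorname{Her}Y,\cdot\rangle_F$ over $\mathscr D$, and put $\gamma=\gamma_m(\theta)$. Then*
$$\mathbb E\|P-Z\|_F^2\ge\frac\gamma m\|P\|_F^2. \tag{A.1}$$
*If $\gamma>1$, there is also a nonrandom singular matrix $M$ with*
$$\mathbb E\|Z-M\|_F^2\ge\gamma\max\{1,\|P-M\|_F^2\}. \tag{A.2}$$

*Proof.* Let $y=\lambda_{\min}(\operatorname{Her}Y)$. Then $\langle\operatorname{Her}Y,P\rangle_F=my$, and
$$\mathbb E\|P-Z\|_F^2=\|P\|_F^2-2my+\|Y\|_F^2+v. \tag{A.3}$$
If $y\le0$, (A.1) follows from $\gamma\le m$.

Suppose $y>0$. Then $\sigma_{\min}(Y)\ge y$, so $Y$ is invertible and $\|Y\|_F^2\ge my^2$. The matrix $G=Y^{-1}Z$ has mean $I$ and rank at most $m-1$. Thus $|\operatorname{tr}G|^2\le(m-1)\|G\|_F^2$, and Jensen's inequality gives $\mathbb E\|G\|_F^2\ge m^2/(m-1)$. Consequently,
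$$v\ge y^2\,\mathbb E\|G-I\|_F^2\ge\frac{my^2}{m-1}.$$
With $x=my/(m-1)$, this yields
$$x\le\theta\sqrt{\frac m{m-1}},\qquad\|Y\|_F^2+v\ge(m-1)x^2. \tag{A.4}$$
Substituting in (A.3), we obtain
$$\mathbb E\|P-Z\|_F^2\ge\|P\|_F^2-m+1+(m-1)(1-x)^2\ge\|P\|_F^2-(m-\gamma).$$
Since $\|P\|_F^2\ge m\ge\gamma$, (A.1) follows.

Now let $\gamma>1$. Then $c=1-\theta\sqrt{m/(m-1)}$ is positive and $\gamma=1+(m-1)c^2$. If $P$ is singular, take $M=P$ and use (A.1).

Otherwise, the positive semidefinite matrix $\operatorname{Her}Y-yI$ is orthogonal to the positive definite matrix $P$, so $\operatorname{Her}Y=yI$. Moreover, $y\le1-c$, trivially if $y\le0$ and by (A.4) otherwise. Write $P=\sum_ip_iw_iw_i^*$ with decreasing eigenvalues, and put
$$M=\sum_{i<m}(p_i+s)w_iw_i^*,\qquad s=\frac c{\gamma-1}.$$
The mean of $p_1,\dots,p_{m-1}$ is at least $1$, and $p_m\le1$. Hence
$$\mathbb E\|Z-M\|_F^2\ge\|yI-M\|_F^2\ge(m-1)(c+s)^2=\frac{\gamma^2}{\gamma-1},$$
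whereas $\max\{1,\|P-M\|_F^2\}\le1+(m-1)s^2=\gamma/(\gamma-1)$. This proves (A.2). □

**Lemma A.4.** *If $p\ge q(m)$, there is a continuous $P:T\to\mathscr D$ with the following property. For every $\theta\ge0$ and every map $Z$ from $T$ to the singular $m\times m$ matrices with $J_Z\le\theta$ everywhere,*
$$\sup_t\frac{\|P(t)-Z(t)\|_F}{\|P(t)\|_F}\ge\sqrt{\frac{\gamma_m(\theta)}m}. \tag{A.5}$$
*If $\gamma_m(\theta)>1$, then also*
$$\sup_{t,\ \det M=0}\ \frac{\|Z(t)-M\|_F}{\max\{1,\|P(t)-M\|_F\}}\ge\sqrt{\gamma_m(\theta)}. \tag{A.6}$$

*Proof.* Identify $\mathscr D$ homeomorphically with a closed ball of dimension $q(m)$. Take the sphere-valued map from (D2), and extend it by Tietze's theorem to a continuous $P:T\to\mathscr D$. Every continuous $g:T\to\mathscr D$ agrees with $P$ somewhere. Otherwise, following the ray from $g(t)$ through $P(t)$ to the boundary of the ball would give the extension excluded by (D2).

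Fix $\varepsilon>0$. By the Lebesgue number lemma and uniform continuity, there is $s>0$ such that, for every $t$, the set $Z(B(t,s))$ lies in a ball of radius $\theta+\varepsilon$ and $\|P(t')-P(t)\|_F\le\varepsilon$ on $B(t,s)$. Choose a finite partition of unity $(\varphi_i)$ subordinate to balls $B(t_i,s)$, and put
$$Y(t)=\sum_i\varphi_i(t)Z(t_i),\qquad g(t)=\operatorname{proj}_{\mathscr D}\big(P(t)-\operatorname{Her}Y(t)\big),$$
where the projection is in the Frobenius norm. Since $g$ is continuous, $g(t)=P(t)$ for some $t$. The optimality condition for the projection then says that $P(t)$ minimizes $\langle\operatorname{Her}Y(t),\cdot\rangle_F$ over $\mathscr D$.

The random matrix equal to $Z(t_i)$ with probability $\varphi_i(t)$ takes its values in a ball of radius $\theta+\varepsilon$. Its variance is therefore at most $(\theta+\varepsilon)^2$. Apply Lemma A.3 with $\gamma=\gamma_m(\theta+\varepsilon)$. By (A.1), some index $i$ with $\varphi_i(t)>0$ satisfies
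$$\|P(t_i)-Z(t_i)\|_F\ge\sqrt{\gamma/m}\,\|P(t_i)\|_F-2\varepsilon.$$
If $\gamma>1$, (A.2) similarly gives a singular $M$ and an index $i$ at which the quotient in (A.6) is at least $\sqrt\gamma/(1+\varepsilon)$. Letting $\varepsilon\to0$ proves both claims. □

**Lemma A.5.** *Let $m\le k+1$, $N>K$, and $P:T\to\mathscr D$. Let $\widehat X$ map $T$ to the singular matrices of order $k+1$, with $\|\widehat X-\operatorname{diag}(NI_{k+1-m},P)\|_F\le K$. Let $D$ be its lower right $m\times m$ block. Then there is a map $Z$ into the singular $m\times m$ matrices with*
$$\|Z-D\|_F\le\frac{K^2}{N-K},\qquad J_Z\le J_{\widehat X}+\frac{K^2}{N-K}.$$

*Proof.* If $m=k+1$, take $Z=D$. Otherwise, write $\widehat X=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$. Then $\sigma_{\min}(A)\ge N-K$ and $\|B\|_F,\|C\|_F\le K$. The Schur complement $Z=D-CA^{-1}B$ is singular and satisfies the first bound. The second follows from the first and $J_D\le J_{\widehat X}$. □

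**Proof of Theorem 1.** (i) The parameter $c$ in Algorithm 1 satisfies
$$(1-c)\sqrt{\frac{m-1}m}\le\frac\theta{1+\varepsilon},\qquad1+c^2(m-1)=\gamma_m\Big(\frac\theta{1+\varepsilon}\Big).$$
Let $\alpha_\varepsilon$ be given by (7) with $\theta/(1+\varepsilon)$ in place of $\theta$. Lemma A.1 applies to $\widetilde W$ on the open set $\Omega$, and $E_j(\widetilde W)\le(1+\varepsilon)E_j(W)$ for all $j\le k$. Thus, on $\Omega$,
$$J_X\le\theta E_k(W),\qquad\|W-X\|_F\le\big(\varepsilon+(1+\varepsilon)\alpha_\varepsilon\big)E_r(W).$$
Outside $\Omega$, we have $X=W\in\mathscr M_k$. The same error estimate with $r=k$ bounds $\|W-X\|_F$ by a constant times $E_k(W)$ on all of $T$. Hence $X$ is continuous at every point outside $\Omega$. Since $\alpha_\varepsilon\to\alpha_*$ as $\varepsilon\to0$, (6) holds for small $\varepsilon$.

(ii) Put $s=k-r+1$. The hypothesis gives $s\le\alpha^2s<\gamma_m(\theta)\le m$, so $m\ge2$. Take $P$ from Lemma A.4 and define
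$$F(t)=\operatorname{diag}\big(NI_{k+1-m},\ P(t)+N^{-1}I_m\big).$$
All terms $O(1/N)$ below are uniform in $t$ and in the approximation considered. Discarding the smallest eigenvalues of the second block gives
$$E_k(F)\le1+1/N,\qquad E_r(F)\le\sqrt{s/m}\,\|P\|_F+O(1/N). \tag{A.7}$$

We next move $F$ into the tangent space (3). Let $f$ be the last coordinate vector of $\mathbb F^{k+1}$, and put $w=Ff/\|Ff\|_2$. Since $F$ is positive definite, $f^*w>0$. The Householder reflection along $w+f$ therefore depends continuously on $t$ and sends $w$ to $-f$. Let $Q(t)$ be this reflection followed by the exchange of coordinates $1$ and $k+1$. The last diagonal entry of $QF$ vanishes. Padding $QF$ with zeros gives a continuous family $W$ in $S$ with the same nonzero singular values as $F$.

Suppose that $W$ has an $(\alpha,\theta)$-approximation $X$. Let $\widehat X$ be $Q^*$ times the leading block of order $k+1$ of $X$. This matrix is singular and satisfies $\|F-\widehat X\|_F\le\alpha E_r(F)$. Moreover, $J_{\widehat X}\le J_X$, because $X$ is bounded and $Q$ is continuous and unitary. By (A.7), Lemma A.5 applies with $K$ independent of $N$. It gives a map $Z$ into the singular matrices with
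$$J_Z\le\theta+O(1/N),\qquad\|P-Z\|_F\le\alpha\sqrt{s/m}\,\|P\|_F+O(1/N).$$
By (A.5),
$$\alpha\sqrt s+O(1/N)\ge\gamma_m\big(\theta+O(1/N)\big)^{1/2}.$$
For large $N$, this contradicts $\alpha^2s<\gamma_m(\theta)$. □

**Proof of Corollaries 1 and 2.** Where $E_r(W)>0$, (8) is Lemma A.1 with $k=r$ and $m=r+1$. The error bound also gives continuity where $E_r(W)=0$.

Conversely, let $R:S\to\mathscr M_r$ satisfy the jump bound in (8) and have ratio $\alpha$. Necessarily $\alpha\ge1$, since $S$ contains matrices of rank $r+1$. Take $T=[0,1]^{q(r+1)}$ and $\theta=(1-c)\sqrt{r/(r+1)}$. For every continuous $W:T\to S$, we have $J_{R\circ W}(t)\le J_R(W(t))$, so $R\circ W$ is an $(\alpha,\theta)$-approximation. Theorem 1(ii) gives $\alpha^2\ge\gamma_{r+1}(\theta)=1+c^2r$.

For Corollary 2, we have $\gamma_m(0)=m=\min\{k+1,m_p\}$, which gives (i). Since $r\ge1$, the inequality $m\le k-r+1$ is equivalent to $m_p\le k-r+1$, which gives (ii). □

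**Proof of Theorem 2.** We begin with the upper bound. The inverse of $\mathscr A$ on $\mathscr A(\mathscr M_r)$ is $(1-\delta)^{-1/2}$-Lipschitz. Extend it by (K) to a map $\Psi$ on $\mathbb F^d$, and put $W=\Psi\circ b$. For every $\overline X\in\mathscr M_r$,
$$\|W-\overline X\|_F\le\frac{\|b-\mathscr A(\overline X)\|_2}{\sqrt{1-\delta}},\qquad\text{so}\qquad E_r(W)\le\frac{\eta(b)}{\sqrt{1-\delta}}.$$
Run Algorithm 1 with $\theta\sqrt{1-\delta}$ in place of $\theta$. The proof of Theorem 1(i) gives $J_X\le\theta\eta(b)$. On $\Omega$, Lemma A.1(c) and $E_r(W)\le\|W-\overline X\|_F$ give
$$\|X-\overline X\|_F\le L_\varepsilon\|\widetilde W-\overline X\|_F\le(1+\varepsilon)L_\varepsilon\|W-\overline X\|_F,$$
where $L_\varepsilon\ge1$ is the constant of that lemma. Outside $\Omega$, the final bound holds because $X=W$. As $\varepsilon\to0$,
$$L_\varepsilon\to\tfrac12\Big(\alpha_-+\sqrt{\alpha_-^2+4}\Big)\le\alpha_-+1/\alpha_-.$$

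For the lower bound, let $C$ be admissible in (9), and put $C'=C\sqrt{1+\delta}$. Letting $\overline X$ tend to infinity along a ray shows that $C'\ge1$. We may therefore assume $\alpha_+>1$, so that $m\ge2$.

Take $P$ from Lemma A.4. Let $F=\operatorname{diag}(NI_{r+1-m},P)$, padded with zeros, and let $X$ satisfy (9) for $b=\mathscr A(F)$. For any singular $m\times m$ matrix $M$, the padded matrix $\overline X=\operatorname{diag}(NI_{r+1-m},M)$ lies in $\mathscr M_r$, and $F-\overline X$ has rank at most $m\le2r$. Hence
$$\|b-\mathscr A(\overline X)\|_2\le\sqrt{1+\delta}\,\|P-M\|_F,\qquad\|X-\overline X\|_F\le C'\|P-M\|_F.$$
Choosing $M$ nearest to $P(t)$ gives $\eta(b)\le\sqrt{1+\delta}$ and $\|X-F\|_F\le C'+1$.

Apply Lemma A.5 to the leading block of order $r+1$ of $X$. We obtain a map $Z$ into the singular matrices with
$$J_Z\le\theta\sqrt{1+\delta}+O(1/N),\qquad\|Z-M\|_F\le C'\|P-M\|_F+O(1/N),$$
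uniformly in $t$ and in singular $M$. Using (A.6) and letting $N\to\infty$ yields $C'\ge\alpha_+$. □

## References

[1] F. Zhao, J. Peng, K. Sun, and A. Cui, "Guarantees of fast band restricted thresholding algorithm for low-rank matrix recovery problem," *Mathematical Problems in Engineering*, vol. 2020, Article ID 9578168, 2020.

[2] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, "Guarantees of Riemannian optimization for low rank matrix recovery," *SIAM Journal on Matrix Analysis and Applications*, vol. 37, no. 3, pp. 1198–1222, 2016.

[3] Y. Wang, J. Zeng, Z. Peng, X. Chang, and Z. Xu, "Linear convergence of adaptively iterative thresholding algorithms for compressed sensing," *IEEE Transactions on Signal Processing*, vol. 63, 2015, arXiv:1408.6890.

[4] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," *Information and Inference*, vol. 9, 2020, arXiv:1804.08841.

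[5] R. Balan and D. Zou, "On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem," *Linear Algebra and Its Applications*, vol. 496, 2016, arXiv:1506.02092.

[6] N. R. Franco, "Measurability and continuity of parametric low-rank approximation in Hilbert spaces: linear operators and random variables," 2024, arXiv:2409.09102.

[7] D. Kressner and H. Y. Lam, "Randomized low-rank approximation of parameter-dependent matrices," *Numerical Linear Algebra with Applications*, vol. 31, 2024.

[8] A. R. Alimov and I. G. Tsar'kov, "Connectedness and solarity in problems of best and near-best approximation," *Russian Mathematical Surveys*, vol. 71, no. 1, 2016.

[9] J. von Neumann and E. Wigner, "Über das Verhalten von Eigenwerten bei adiabatischen Prozessen," *Physikalische Zeitschrift*, vol. 30, pp. 467–470, 1929.

[10] V. Klee, "Stability of the fixed-point property," *Colloquium Mathematicum*, vol. 8, pp. 43–46, 1961.

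[11] R. Engelking, *Dimension Theory*, North-Holland, Amsterdam, 1978.

[12] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[13] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent directions: simple and deterministic matrix sketching," *SIAM Journal on Computing*, vol. 45, no. 5, 2016.

[14] J. Shen and P. Li, "A tight bound of hard thresholding," *Journal of Machine Learning Research*, vol. 18, 2018, arXiv:1605.01656.
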